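# Approximation by two hidden layer MLP networks with $d+1$ units in the first layer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multilayer perceptrons with two hidden layers whose sizes depend only on the input dimension $d$. We prove that there is an analytic, sigmoidal (but not monotone) activation function for which $d+1$ units in the first hidden layer and $O(d^4 16^d)$ units in the second approximate every continuous function on a compact subset of $\mathbb R^d$ arbitrarily well. For $d\ge2$, a first layer of $d$ units with uniformly independent directions never suffices, whatever the continuous activation function and the fixed size of the second layer. For a suitable strictly increasing analytic sigmoid, $d+1$ units give an error which decays geometrically in the size of the second layer, for every continuous function on the cube. We also prove that a compact subset of $\mathbb R^n$, $n\ge2$, has empty interior if and only if some homeomorphism of $\mathbb R^n$ carries it onto a set on which ridge functions with finitely many fixed directions represent all continuous functions.

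*Keywords:* Multilayer perceptron; Minimal width; Ridge functions; Lower bounds; Kolmogorov superposition theorem

## 1. Introduction

The subject of this paper is the first hidden layer of the multilayer feedforward perceptron (MLP). For suitable activation functions, two hidden layers of fixed size can approximate every continuous function. We ask how many first layer units this requires when the activation function is continuous. We prove that one more than the number of inputs is enough.

With $d$ inputs, $n$ units in the first hidden layer and $m$ in the second, the output of the model is

$$\sum_{i=1}^m a_i\,\sigma\Big(\sum_{j=1}^n c_{ij}\,\sigma(w^j\cdot x+\theta_j)+\gamma_i\Big),\qquad x\in\mathbb R^d. \tag{1.1}$$

We write $E_{n,m}(f;\sigma)$ for the distance from $f$ to these functions in the uniform norm on $[0,1]^d$. A *ridge function* is a function $g(c\cdot x)$ with $g$ continuous, and $c\neq0$ is its *direction*. We call $\sigma$ *sigmoidal* if its limits at $-\infty$ and $\infty$ are $0$ and $1$.

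A network with one hidden layer is a sum of ridge functions, and so for $d\geq 2$ it obeys the lower bounds of Maiorov [9]. Maiorov and Pinkus [10] showed that a second hidden layer removes all such bounds. They combined Kolmogorov's superposition theorem [8] with an analytic sigmoid in which a dense set of univariate functions is stored.

Their theorem is usually quoted as using $3d$ and $6d+3$ units. However, the $3d$ inner units depend on the outer unit, and in the form (1.1) the construction has up to $3d(2d+1)$ first layer units. The refinements [3,6] also have of the order of $d^2$. This was pointed out by Cheng, Wang and Wang [2], who reach $n=d$, $m=1$ with a *discontinuous* activation function. As far as we know, the published two hidden layer constructions with a continuous activation function all have a first layer of order $d^2$. Deeper networks of fixed size are treated in [16,17]. Width $d+1$ is familiar from ReLU networks [4], but there the depth grows with the accuracy.

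In Sections 2 and 3 we prove that, for a certain analytic sigmoidal $\sigma$,

$$E_{d+1,m}(f;\sigma)=0\quad\text{for all } f\in C[0,1]^d,\qquad m=2(d+2)^2(2d+3)^2\,16^{d+1}.$$

The first layer may use any $d+1$ prescribed directions in general position, for example those of $x_1,\dots,x_d$ and $x_1+\dots+x_d$.

In Section 4 we prove, for $d\ge2$, a positive lower bound for $n=d$. It holds for every $m$ and every continuous activation function, provided that the first layer directions remain uniformly independent. Fewer than $d$ units, or $d$ dependent ones, give a network which is constant in some direction (see also [2]). Thus $d+1$ is the exact minimum for prescribed directions.

The above $\sigma$ is not monotone. In Section 5 we give a strictly increasing analytic sigmoid for which $2d+1$ first layer units suffice. With $d+1$ units its error decays geometrically in $m$, for every continuous $f$.

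In Section 6 we return to a single hidden layer. Every compact set without interior in $\mathbb R^n$ can be deformed slightly so that a fixed number of ridge functions represents every continuous function on it. This gives an exact superposition theorem on $[0,1]^d$ whose inner functions (here general continuous functions of $d$ variables) span a space of dimension only $d+1$. By a theorem of Sternfeld [13], their number must nevertheless be at least $2d+1$ when $d\ge2$.

We do not use Kolmogorov's theorem. Instead, the first layer folds the cube into $\mathbb R^{d+1}$ so that at many small scales its image lies near a translate of one periodic hypersurface. The translates form a random code for the position in the cube. A single second layer unit may misread this code, but linear relations among the directions prevent many units from misreading it at once.

We borrow the shifted families of cubes and the iteration on the remainder from Kolmogorov [8] and Ostrand [12], the use of Baire category from Hedberg [5] and Kahane [7], and the construction of activation functions from [10]. The nearest relative of Section 6 known to us is Müller's Helson surface in $\mathbb R^3$ [11]. On that surface, continuous functions are superpositions of plane waves with unrestricted directions.

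These results concern what is possible in principle, and they do not reduce the total number of units, since our second layer is exponentially large. We do not know whether this is necessary when $n=d+1$. Two further cases remain open: $n=d$ with directions tending to linear dependence as the accuracy improves, and zero error with $n=d+1$ and a monotone $\sigma$.

## 2. Construction of the second layer

In this section we choose finitely many directions in $\mathbb R^n$ and describe sets on which they represent every continuous function. Fix $n\ge2$ and put

$$N=(2n+1)4^n,\qquad s=2(n+1)^2N,\qquad m(n)=Ns.$$

Let $\langle t\rangle$ be the distance from $t$ to the nearest integer. For an integer $B\ge2$ set

$$\kappa_j(t)=t+B^{-j}\langle t\rangle,\qquad j=1,\dots,n.$$

Each $\kappa_j$ is an increasing homeomorphism of $\mathbb R$ with $\kappa_j(t+1)=\kappa_j(t)+1$ and $|\kappa_j(t)-t|<1$. Our periodic hypersurface is

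$$Y=\Big\{v\in\mathbb R^n:\ \sum_{j=1}^n\epsilon_j\kappa_j(v_j)\in\mathbb Z\ \text{ for some }\epsilon\in\{-1,1\}^n\Big\}.$$

Given a prime $q$ and a finite set $\Lambda\subset\mathbb Z$, we call the elements of $\Lambda^n$ *labels*. A *shift* is a map on labels of the form

$$\vartheta(\ell)=(\vartheta_1(\ell_1),\dots,\vartheta_n(\ell_n)),\qquad \vartheta_j:\Lambda\to\{0,1/q,\dots,(q-1)/q\}.$$

We write $\mathbf E$ for the average over all shifts. Under this average the $\vartheta_j(\lambda)$ are independent and uniformly distributed.

**Lemma 1.** *There exist $B$, $q$, a number $\eta>0$, points $p^k\in\mathbb R^n$ and vectors $c^{k,i}\in\mathbb Z^n$, $1\le k\le N$, $1\le i\le s$, with the following properties.*

(a) *For each $k$, any $n$ of the vectors $c^{k,i}$ are linearly independent.*

(b) *$Y$ is contained in the open set*

$$U=\bigcup_{k=1}^N\{v:\ \langle c^{k,i}\cdot(v-p^k)\rangle<\eta\ \text{ for all } i\}.$$

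(c) *Fix $k$, $\Lambda$, a set $D\subset\{1,\dots,s\}$ and labels $\ell^i$, $i\in D$, no $n+1$ of which are equal. Then*

$$\mathbf E\ \max_{v\in\mathbb R^n}\ \#\{i\in D:\ \langle c^{k,i}\cdot(v-\vartheta(\ell^i))\rangle\le2\eta\}\ \le\ n+1.$$

**Proof.** Any $n$ of the vectors $(1,i,\dots,i^{n-1})$, $1\le i\le s$, are independent. Hence for each set $S\subset\{1,\dots,s\}$ of $n+1$ elements there are nonzero integers $\alpha_i=\alpha_i(S)$ with

$$\sum_{i\in S}\alpha_i\,i^l=0,\qquad l=0,\dots,n-1. \tag{2.1}$$

Let $L$ be the largest of the sums $\sum_{i\in S}|\alpha_i|$. Put $\eta=1/(5Ls^{n+2})$, and take $B>n^2s^n/\eta$. In particular $B>8Ls^n$.

We cover $Y\cap[0,1]^n$ by pieces, each specified by a subcube of side $1/2$, a sign vector $\epsilon$, and the integer $\sum\epsilon_j\kappa_j(v_j)\in[-n,n]$. List the nonempty pieces as $P_1,\dots,P_N$, with repetitions if necessary, and choose $p^k\in P_k$. The piece $P_k$ lies in a hyperplane whose normal $\nu$ has coordinates

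$$\nu_j=\epsilon_j+\epsilon_j'B^{-j},\qquad \epsilon_j,\epsilon_j'\in\{-1,1\}.$$

For this $k$ define integer vectors $b^0,\dots,b^{n-1}$ and $c^{k,i}$ by

$$b^l_j=\begin{cases}\epsilon_jB^l+\epsilon'_jB^{l-j},&j\le l,\\ \epsilon_jB^l,&j>l,\end{cases}\qquad\qquad c^{k,i}=\sum_{l=0}^{n-1}i^l\,b^l .$$

Having done this for every $k$, let $q$ be a prime larger than $1/\eta$ and than all the numbers $L|c^{k,i}_j|$.

For $1\le l<n$ the vector $b^l-Bb^{l-1}$ is $\epsilon_l'$ times the $l$th unit vector, and $b^0_n\ne0$. So the $b^l$ are independent, which gives (a).

Each coordinate of $b^l-B^l\nu$ has modulus at most $1/B$. If $v\in P_k$, then $\nu\cdot(v-p^k)=0$, and therefore

$$|c^{k,i}\cdot(v-p^k)|\le n^2s^n/B<\eta.$$

Both $Y$ and $U$ are invariant under integer translations, and (b) follows.

To prove (c), let $S$ be as in (2.1), and let $I$ be a nonempty proper subset of $S$. We claim that *no coordinate of $\sum_{i\in I}\alpha_ic^{k,i}$ vanishes*. This vector equals $\sum_l z_lb^l$, where $z_l=\sum_{i\in I}\alpha_ii^l$. The integers $z_l$ have modulus at most $Ls^n$, and they are not all zero because $\#I\le n$. Let $l$ be the largest index with $z_l\ne0$. In each coordinate the $l$th term has modulus at least $B^l/2$, while the earlier terms total at most $4Ls^nB^{l-1}<B^l/2$. This proves the claim.

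Suppose that the maximum in (c) exceeds $n$ for a certain shift. Then for some $v$ the inequalities in (c) hold on a set $S\subset D$ of $n+1$ indices. Since $\sum_{i\in S}\alpha_ic^{k,i}=0$, we can eliminate $v$ and obtain

$$\Big\langle\sum_{i\in S}\alpha_i\,c^{k,i}\cdot\vartheta(\ell^i)\Big\rangle\le2L\eta. \tag{2.2}$$

We estimate the probability of (2.2) for a fixed $S$. The labels $\ell^i$, $i\in S$, are not all equal. Hence for some $j$ and $\lambda$ the set $I=\{i\in S:\ell^i_j=\lambda\}$ is nonempty and proper. By the claim, the coefficient of $\vartheta_j(\lambda)$ in (2.2) is a nonzero integer, and its modulus is less than $q$. The sum in (2.2) is thus uniformly distributed over the multiples of $1/q$ modulo $1$. So (2.2) has probability at most $4L\eta+1/q\le5L\eta$.

There are at most $s^{n+1}$ sets $S$, and the maximum in (c) never exceeds $s$. Its average is therefore at most $n+5L\eta s^{n+2}=n+1$. $\square$

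We call a compact set $X\subset\mathbb R^n$ *coded* if the following holds for every $\delta>0$. There are a finite $\Lambda$ and a cover of $X$ by subsets $X_{\tau,\ell}$, $0\le\tau\le n$, $\ell\in\Lambda^n$, of diameter at most $\delta$, such that to each $\tau$ and each shift $\vartheta$ there corresponds a real number $M=M(\tau,\vartheta)$ with

$$MX_{\tau,\ell}-\vartheta(\ell)\subset U\qquad\text{for all }\ell\in\Lambda^n. \tag{2.3}$$

We refer to the $X_{\tau,\ell}$ as *cells*. They may be empty.

**Proposition 2.** *If $X$ is coded, then every $f\in C(X)$ has the form*

$$f(u)=\sum_{k=1}^N\sum_{i=1}^s g_{k,i}(c^{k,i}\cdot u),\qquad u\in X,$$

*with $g_{k,i}\in C(\mathbb R)$ and $\sum\|g_{k,i}\|\le2N\|f\|$.*

**Proof.** Assume $\|f\|=1$, and let $A^\pm=\{u\in X:\pm f(u)\ge1/2\}$. These are disjoint compact sets. By (a) we can choose $\delta>0$ so that, for any $u\in A^+$, $u'\in A^-$ and $k$, the inequality

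$$|c^{k,i}\cdot(u-u')|\le2\delta|c^{k,i}| \tag{2.4}$$

holds for fewer than $n$ values of $i$. Take a cover belonging to this $\delta$. Whenever a cell meets $A^\pm$, choose $u^\pm_{\tau,\ell}\in X_{\tau,\ell}\cap A^\pm$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Writing $c=c^{k,i}$, define

$$g^\pm_{k,i}(z)=\max_{\tau,\ell}\ \chi\Big(\frac{|z-c\cdot u^\pm_{\tau,\ell}|}{\delta|c|}\Big)\ \mathbf E\,\chi\Big(\frac{\langle M(\tau,\vartheta)z-c\cdot(\vartheta(\ell)+p^k)\rangle}{\eta}\Big).$$

The maximum is over the cells which meet $A^\pm$, and is $0$ if there are none. These functions are continuous, with values in $[0,1]$.

Let $u\in A^+$, and choose a cell $X_{\tau,\ell}$ containing $u$. For this cell the first factor equals $1$ at $z=c\cdot u$. By (2.3), for each shift there is a $k$ for which the quantity being averaged equals $1$ for all $s$ values of $i$. Hence

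$$\sum_{k,i}g^+_{k,i}(c^{k,i}\cdot u)\ge s.$$

We now estimate the $g^-_{k,i}$ at the same point. For each $(k,i)$ with $g^-_{k,i}(c^{k,i}\cdot u)>0$, select a cell attaining the maximum. Fix $k$ and $\tau$. Let $D$ be the set of those $i$ whose selected cell has first index $\tau$, and let $\ell^i$ be its label. These labels depend on $u$ but not on a shift. By (2.4), each label occurs fewer than $n$ times. Applying (c), with $v=M(\tau,\vartheta)u-p^k$, gives

$$\sum_{i\in D}g^-_{k,i}(c^{k,i}\cdot u)\le n+1.$$

The sum over all $k$ and $\tau$ is thus at most $N(n+1)^2=s/2$. The same argument applies to $u\in A^-$ with the signs exchanged.

It follows that

$$F(u)=\frac1{Ns}\sum_{k,i}(g^+_{k,i}-g^-_{k,i})(c^{k,i}\cdot u)$$

satisfies $|F|\le1$ everywhere and $\pm F\ge\rho$ on $A^\pm$, where $\rho=1/(2N)$. Considering $A^+$, $A^-$ and the rest of $X$ separately, we get

$$\|f-F/4\|\le1-\rho/4. \tag{2.5}$$

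We repeat the construction with the remainder, and continue in this way. The directions never change. The univariate functions obtained at the successive steps have total norm at most $\frac14\sum_{r\ge0}(1-\rho/4)^r=2N$. Summing them gives the $g_{k,i}$. $\square$

## 3. Two hidden layers

We consider activation functions $\sigma\in C(\mathbb R)$ for which

$$\{a\,\sigma(bt+\theta):\ a,b,\theta\in\mathbb R\}\quad\text{is dense in } C[-1,1]. \tag{3.1}$$

The same is then true on every compact interval. Our main result is the following.

**Theorem 3.** *Let $\sigma$ satisfy (3.1). Let $w^1,\dots,w^n$ span $\mathbb R^d$, and suppose that each is a linear combination of the others. Then for every compact $K\subset\mathbb R^d$, $f\in C(K)$ and $\varepsilon>0$ there are real $a_i,b_j,c_{ij},\theta_j,\gamma_i$ such that*

$$\Big|f(x)-\sum_{i=1}^{m(n)}a_i\,\sigma\Big(\sum_{j=1}^nc_{ij}\,\sigma(b_j\,w^j\cdot x+\theta_j)+\gamma_i\Big)\Big|<\varepsilon$$

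*for all $x\in K$. In particular, $E_{d+1,m(d+1)}(f;\sigma)=0$ for every $f\in C[0,1]^d$. There is a real analytic sigmoidal $\sigma$ satisfying (3.1).*

The next theorem takes the place of Kolmogorov's. Let

$$\Sigma=\{y\in[-1,1]^n:\ y_1+\dots+y_n=0\},$$

and renumber the vectors of Lemma 1 as $c^1,\dots,c^{m(n)}$.

**Theorem 4.** *There is a dense $G_\delta$ set of $(\varphi_1,\dots,\varphi_n)\in (C[-1,1])^n$ with the following property. For every $G\in C(\mathbb R^n)$ there are $g_i\in C(\mathbb R)$ such that*

$$G(\varphi_1(y_1),\dots,\varphi_n(y_n))=\sum_{i=1}^{m(n)}g_i\Big(\sum_{j=1}^nc^i_j\,\varphi_j(y_j)\Big),\qquad y\in\Sigma.$$

**Proof.** Write $\Phi(y)=(\varphi_1(y_1),\dots,\varphi_n(y_n))$. By Proposition 2 it suffices to make $\Phi(\Sigma)$ coded.

For a positive integer $R$, $0\le\tau\le n$, $\lambda\in\mathbb Z$ and $\ell\in\mathbb Z^n$, put

$$I_{\tau,\lambda}=\frac1R\Big[\lambda+\frac{\tau}{n+1},\ \lambda+\frac{\tau+n}{n+1}\Big],\qquad Q_{\tau,\ell}=I_{\tau,\ell_1}\times\dots\times I_{\tau,\ell_n}. \tag{3.2}$$

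For fixed $\tau$ the intervals are disjoint. A real number is missed by at most one of these $n+1$ families, so the cubes cover $\mathbb R^n$. Let $\Lambda$ be the finite set of indices $\lambda$ of the intervals which meet $[-1,1]$.

For each $R$, $\tau$ and shift $\vartheta$, let $O(R,\tau,\vartheta)$ be the set of $(\varphi_1,\dots,\varphi_n)$ for which some $M$ satisfies

$$M\Phi(\Sigma\cap Q_{\tau,\ell})-\vartheta(\ell)\subset U\qquad\text{for all }\ell\in\Lambda^n.$$

This set is open, since $U$ is open and the sets $\Sigma\cap Q_{\tau,\ell}$ are compact. If $(\varphi_1,\dots,\varphi_n)$ lies in all of these countably many sets, then $\Phi(\Sigma)$ is coded, by the uniform continuity of $\Phi$. In view of Baire's theorem, it remains to show that each $O(R,\tau,\vartheta)$ is dense.

Let $\varphi^0_1,\dots,\varphi^0_n\in C[-1,1]$ and $M>0$ be given. Choose a positive integer $T$ such that each $M\varphi_j^0$ varies by at most $1$ on intervals of length $1/T$. We define a piecewise linear function $z_j$ with nodes at the multiples of $1/T$. It starts at $z_j(-1)=\lfloor M\varphi^0_j(-1)\rfloor$. From one node to the next it rises by $1$ if $z_j\le M\varphi_j^0$ at the first of them, and it falls by $1$ otherwise.

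By induction $|z_j-M\varphi^0_j|\le2$ at the nodes, and so $|z_j-M\varphi_j^0|\le4$ everywhere. Moreover, $z_j$ has slope $\pm T$ and integer values at the nodes. Thus for each $t\in[-1,1]$ there is a sign $\epsilon$ with

$$\epsilon\,z_j(t)\equiv Tt\pmod 1. \tag{3.3}$$

Let $\zeta_j:[-1,1]\to[0,1]$ be continuous and equal to $\vartheta_j(\lambda)$ on $I_{\tau,\lambda}\cap[-1,1]$ for each $\lambda\in\Lambda$. Set

$$\varphi_j=\frac{\kappa_j^{-1}\circ z_j+\zeta_j}{M}.$$

Then $\|\varphi_j-\varphi_j^0\|\le6/M$. If $y\in\Sigma\cap Q_{\tau,\ell}$, the point $v=M\Phi(y)-\vartheta(\ell)$ satisfies $\kappa_j(v_j)=z_j(y_j)$. With the signs given by (3.3),

$$\sum_j\epsilon_j\kappa_j(v_j)\equiv T(y_1+\dots+y_n)=0\pmod1 .$$

So $v\in Y\subset U$. Since $M$ may be as large as we please, the set is dense. $\square$

**Proof of Theorem 3.** Each $w^j$ occurs with a nonzero coefficient in some linear relation among $w^1,\dots,w^n$. A generic combination of these relations gives $\sum\mu_jw^j=0$ with every $\mu_j\ne0$. After scaling the $\mu_j$, the injective linear map

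$$y(x)=(\mu_1w^1\cdot x,\dots,\mu_nw^n\cdot x)$$

sends $K$ into $\Sigma$. Choose $G\in C(\mathbb R^n)$ with $G(y(x))=f(x)$ on $K$. In Theorem 4 take the $\varphi_j$ so close to the identity that $|G(\Phi(y))-G(y)|<\varepsilon/2$ on $\Sigma$. Then

$$\Big|f(x)-\sum_{i=1}^{m(n)}g_i\Big(\sum_{j=1}^nc^i_j\,\varphi_j(\mu_jw^j\cdot x)\Big)\Big|<\frac\varepsilon2,\qquad x\in K. \tag{3.4}$$

By (3.1) and the uniform continuity of the $g_i$ on compact intervals, we may replace first each $\varphi_j$ and then each $g_i$ by a function $a\sigma(bt+\theta)$, at a total cost below $\varepsilon/2$. For $n=d+1$ we may take the unit vectors and their sum as the $w^j$.

Finally we construct $\sigma$, following [10]. Let $\{u_k\}$ be dense in $C[-1,1]$, and choose $\beta_k>0$ with $\beta_k\|u_k\|\to0$. There is a continuous sigmoidal $\sigma_0$ with $\sigma_0(t-4k)=\beta_ku_k(t)$ for $|t|\le1$, $k\ge1$. Carleman's theorem [1] states that for any positive $e\in C(\mathbb R)$ there is an entire function, which may be taken real on $\mathbb R$, differing from $\sigma_0$ by less than $e$ on $\mathbb R$. Let $\sigma$ be such a function, where $e$ tends to $0$ at $\pm\infty$ and $e\le\beta_k/k$ on $[-4k-1,-4k+1]$. Then $\sigma$ is sigmoidal and $|\sigma(t-4k)/\beta_k-u_k(t)|<1/k$ on $[-1,1]$. $\square$

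**Remark.** The Riemann zeta function, mentioned in [10], gives an explicit (not sigmoidal) example. By Voronin's theorem [14], a polynomial without zeros in $|z|\le1/8$ is a uniform limit there of functions $\zeta(3/4+z+i\theta)$, $\theta\in\mathbb R$. Apply this to $p(-8iz)+iC$, with $p$ a real polynomial and $C$ large. It follows that $\sigma(t)=\operatorname{Re}\zeta(3/4+it)$ satisfies (3.1).

## 4. A lower bound for $d$ units

In this section each unit may have its own activation function. The thresholds and the lengths of the weight vectors are absorbed into these functions, so only the directions are restricted.

**Theorem 5.** *Let $d\ge2$ and $m\ge1$, and let $\mathcal W$ be a compact set of invertible $d\times d$ matrices. There is an $f\in C^\infty[0,1]^d$ with $\|f\|\le1$ such that*

$$\max_{x\in[0,1]^d}\Big|f(x)-\sum_{i=1}^mg_i\Big(\sum_{j=1}^dc_{ij}\,\varphi_j(w^j\cdot x)\Big)\Big|\ \ge\ \frac1{24(m+1)}$$

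*for all continuous $g_i,\varphi_j$, all real $c_{ij}$, and all $w^1,\dots,w^d$ which are the rows of a matrix in $\mathcal W$.*

Since the $\varphi_j$ may distort the cube arbitrarily, the known bounds for ridge functions do not apply. We begin by showing that a checkerboard pattern requires a direction suited to its proportions.

**Lemma 6.** *For each $r$ there is a $\gamma\in(0,1)$ with the following property. Let $I$ and $J$ be intervals of lengths $D_1$ and $D_2$. Let $I_0,\dots,I_r\subset I$ and $J_0,\dots,J_r\subset J$ be two families of disjoint intervals, each in monotone order, with lengths at least $\delta_1>0$ and $\delta_2>0$ respectively. Suppose that a sum of ridge functions*

$$F(u,v)=\sum_{i=1}^rg_i(a_iu+b_iv)$$

*satisfies $|F|\le2$ on $I\times J$, and $(-1)^{k+l}F\ge1$ on each $I_k\times J_l$. Then for some $i$ we have $a_ib_i\neq0$ and*

$$\frac{\gamma\delta_2}{D_1}<\Big|\frac{a_i}{b_i}\Big|<\frac{D_2}{\gamma\delta_1}. \tag{4.1}$$

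**Proof.** Suppose not. Then each term of $F$ is annihilated, as a distribution, by an operator $\partial_u-\xi\partial_v$ with $|\xi|\le\gamma\delta_2/D_1$, or by an operator $\partial_v-\xi\partial_u$ with $|\xi|\le\gamma\delta_1/D_2$. Choose one operator for each term, say $p$ of the first kind and $r-p$ of the second. Their product $\mathcal D$ annihilates $F$.

Fix a smooth probability density $\phi$ supported in $(-1/2,1/2)$, and $C\ge1$ with $\|\phi^{(l)}\|_1\le C^l$ for $l\le r$. Let $\alpha_0,\dots,\alpha_p$ be the coefficients of the divided difference at the midpoints $u_0,\dots,u_p$ of $I_0,\dots,I_p$, normalized so that $(-1)^k\alpha_k>0$ and $\sum|\alpha_k|=1$. The function

$$\sum_{k=0}^p\frac{\alpha_k}{\delta_1}\,\phi\Big(\frac{u-u_k}{\delta_1}\Big)$$

is orthogonal to the polynomials of degree less than $p$. It therefore equals $A_1^{(p)}$ for a smooth $A_1$ supported in $I$. Since $CD_1/\delta_1\ge1$, we have

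$$\|A_1^{(p-k+l)}\|_1\le D_1^k\,(C/\delta_1)^l,\qquad 0\le k\le p,\quad 0\le l\le r.$$

Construct $A_2$ on $J$ in the same way, with $r-p$ in place of $p$.

We expand $\mathcal D(A_1(u)A_2(v))$. The integral of $F$ against the leading term $A_1^{(p)}A_2^{(r-p)}$ is at least $1$. Every other term takes the $\xi$-part from $k$ operators of the first kind and $l$ of the second, where $k+l\ge1$. By the above bounds its $L^1$ norm is at most $(\gamma C)^{k+l}$. Hence

$$0=\iint F\,\mathcal D(A_1A_2)\ \ge\ 1-2\big((1+\gamma C)^r-1\big).$$

This is false if $\gamma$ is small enough in terms of $r$. $\square$

**Proposition 7.** *For each $m$ there is an $f_0\in C^\infty(\mathbb R^2)$ with $|f_0|\le m+1$ such that*

$$\max_{[0,3]^2}|f_0(x,y)-F(\varphi(x),\psi(y))|>\frac1{12}$$

*for all continuous $\varphi,\psi$ and every sum $F$ of $m$ ridge functions.*

**Proof.** Take $\gamma$ from Lemma 6 with $r=m+2$. We define nested nondegenerate closed intervals. The only *window* of level $0$ is $[2,3]$. In the interior of each window of level $k\le m$ choose $r+1$ disjoint intervals, its *plateaus*. If $k<m$, choose in each plateau at least $1/\gamma$ disjoint windows of level $k+1$.

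Let $V_k$ be smooth, with $|V_k|\le1$, vanishing outside the interiors of the windows of level $k$, and equal to $1,-1,1,\dots$ on the successive plateaus of each such window. Let $\omega\in(0,1)$ be smaller than the lengths of all these intervals and than the distance between any two disjoint ones. Take a smooth $\beta:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\beta(0)=1$. Define

$$f_0(x,y)=\beta\Big(\frac{|x-y|-2}{\omega}\Big)+\sum_{k=0}^mV_k(x)V_{m-k}(y).$$

The first term vanishes on $[2,3]^2$, and the sum vanishes outside this square.

Suppose that the error is at most $1/12$. If $x,x'\in[2,3]$ and $|x-x'|\ge\omega$, then $f_0(x,x-2)=1$ and $f_0(x',x-2)=0$, so $\varphi(x)\ne\varphi(x')$. Thus $\varphi$ maps intervals at distance at least $\omega$ onto disjoint intervals, and it maps plateaus onto nondegenerate intervals. The images of the plateaus of a window are in monotone order. Indeed, among three consecutive plateaus, the image of an outer one misses the image of the convex hull of the other two.

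For a window $P$, let $D_1(P)$ be the length of $\varphi(P)$, and let $\delta_1(P)$ be the least length of the image of one of its plateaus. If $P$ has level less than $m$, the plateau attaining this minimum contains a window $P'$ with $D_1(P')\le\gamma\delta_1(P)$. We define $D_2,\delta_2$ likewise using $\psi$. We obtain windows $P_k$ and $Q_k$ of level $k$, $0\le k\le m$, with

$$D_1(P_{k+1})\le\gamma\delta_1(P_k),\qquad D_2(Q_{k+1})\le\gamma\delta_2(Q_k),\qquad k<m. \tag{4.2}$$

Fix $k$. Let $x_0,y_0$ be the left endpoints of $P_k,Q_{m-k}$, put $u_0=\varphi(x_0)$ and $v_0=\psi(y_0)$, and set

$$\widetilde F(u,v)=F(u,v)-F(u,v_0)-F(u_0,v)+F(u_0,v_0).$$

This is a sum of $m+2$ ridge functions, the two new ones having coordinate directions. For $l<k$ the function $V_l$ is constant on $P_k$, and for $l>k$ the function $V_{m-l}$ is constant on $Q_{m-k}$. Also $V_k(x_0)=V_{m-k}(y_0)=0$. Hence

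$$|\widetilde F(\varphi(x),\psi(y))-V_k(x)V_{m-k}(y)|\le\tfrac13\qquad\text{on } P_k\times Q_{m-k}.$$

Lemma 6 applies to $\frac32\widetilde F$. One of the $m$ directions $(a_i,b_i)$ of $F$ therefore satisfies

$$\frac{\gamma\,\delta_2(Q_{m-k})}{D_1(P_k)}<\Big|\frac{a_i}{b_i}\Big|<\frac{D_2(Q_{m-k})}{\gamma\,\delta_1(P_k)} .$$

By (4.2), the upper bound for $k$ is at most the lower bound for $k+1$. So $F$ needs $m+1$ different directions, a contradiction. $\square$

**Proof of Theorem 5.** For an invertible $W$ put $\pi_W(x,y)=W^{-1}(x,y,0,\dots,0)$. A network whose first layer directions are the rows of $W$, composed with $\pi_W$, has the form in Proposition 7.

Given $W_0\in\mathcal W$, choose a smooth $h$, compactly supported in an open ball containing $\pi_{W_0}([0,3]^2)$, with $|h|\le m+1$ and $h\circ\pi_{W_0}=f_0$ on $[0,3]^2$. For all $W$ near $W_0$, the set $\pi_W([0,3]^2)$ lies in the ball and $|h\circ\pi_W-f_0|\le1/24$. Every network with such directions thus differs from $h$ by at least $1/24$ somewhere in the ball.

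Finitely many of these neighbourhoods cover $\mathcal W$. Translating and dilating the variable does not change the directions of a network. We may therefore place copies of the corresponding functions $h$ in disjoint balls in $[0,1]^d$. Their sum, divided by $m+1$, is the required $f$. $\square$

## 5. Increasing activation functions

The functions $\varphi_j$ constructed in Section 3 fold the line, which a single monotone unit cannot do. Even so, the passage from $d$ to $d+1$ units changes the degree of approximation from the order $1/m$ or worse of Theorem 5 to a geometric one.

**Theorem 8.** *There is a real analytic, strictly increasing, sigmoidal $\sigma$ such that for every $d$ and every $f\in C[0,1]^d$:*

(a) *$E_{2d+1,m}(f;\sigma)=0$ if $m>2m(d+1)$;*

(b) *$E_{d+1,m}(f;\sigma)\le(1-2^{-d-3})^k\|f\|$ if $m>4^{d+1}dk$, where $k$ is a positive integer.*

Here $m(d+1)$ is the number defined in Section 2.

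**Proof.** Let $\{u_k\}$ be polynomials with positive derivative on $[-1,1]$ which are dense among the nondecreasing continuous functions. Take a smooth sigmoidal $\sigma_0$ with $\sigma_0'>0$ such that $\sigma_0(t+4k)-\beta_ku_k(t)$ is constant on $[-1,1]$, for some small $\beta_k>0$.

By Whitney's theorem [15], for any positive $e\in C(\mathbb R)$ there is a real analytic $\sigma$ with $|\sigma-\sigma_0|<e$ and $|\sigma'-\sigma_0'|<e$. We choose $e\le\sigma_0'$, tending to $0$ at $\pm\infty$, and at most $\beta_k/k$ on $[4k-1,4k+1]$. Then $\sigma$ is strictly increasing and sigmoidal. On a compact interval, and up to an additive constant, one unit approximates any nondecreasing continuous function. Two units therefore approximate any polynomial, and hence any continuous function. Constants arising in the first layer are absorbed by the thresholds of the second. Those arising in the second cost one further unit.

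For (a) we use (3.4) with $n=d+1$, where the $\varphi_j$ may be replaced by polynomials. Each of these is an increasing function minus a linear one. The increasing functions require $d+1$ units, and all the linear ones are obtained from $d$ units approximating $x_1,\dots,x_d$.

For (b) we consider functions $G(x,H(x))$, where $G$ is a sum of ridge functions on $\mathbb R^{d+1}$ and $H(x)=\sum_j\psi_j(x_j)$, with $\psi_j$ continuous and piecewise linear. Put $r=2^{d+1}d$. We claim that, given $f$ and one such $H_0$, there are an $H$ arbitrarily close to $H_0$ and a $G$ with $2^dr$ terms for which

$$\|f-G(\cdot,H)\|\le(1-2^{-d-3})\|f\|. \tag{5.1}$$

Assume $\|f\|=1$, and let $A^\pm$ and $\chi$ be as in Proposition 2. Take $a^1,\dots,a^r\in\mathbb R^d$, any $d+1$ of which are affinely independent. Choose $\delta>0$ so that, for any $x\in A^+$, $x'\in A^-$ and real $t$, the inequality $|t+a^i\cdot(x-x')|\le2\delta$ holds for at most $d$ indices.

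Approximate the summands of $H_0$ by functions $\psi_j$ whose slopes alternate between $T$ and $-T$, for a large $T$. We call a product of their intervals of linearity a *box*. We make the intervals so short that each $a^i\cdot x$ varies by less than $\delta$ on every box. On a box $Q$ we have $H(x)=\nu\cdot x+h_Q$ with $\nu\in\{-T,T\}^d$. By slightly perturbing the intercepts of the linear pieces, we make them rationally independent. The numbers $h_Q$ are then distinct.

Choose $x_Q^\pm\in Q\cap A^\pm$ where possible. For $\alpha>0$ define

$$g^\pm_{\nu,i}(z)=\max_Q\ \chi\Big(\frac{|z-h_Q-\alpha\,a^i\cdot x_Q^\pm|}{\alpha\delta}\Big).$$

The maximum is over the boxes with gradient $\nu$ which meet $A^\pm$, and is $0$ if there are none. We evaluate these functions at $z=H(x)-\nu\cdot x+\alpha\,a^i\cdot x$.

Let $x\in A^+$. A box containing $x$ makes $r$ of the $g^+_{\nu,i}$ equal to $1$. If a box $Q$ makes $g^-_{\nu,i}$ positive, then

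$$\Big|\frac{H(x)-\nu\cdot x-h_Q}{\alpha}+a^i\cdot(x-x_Q^-)\Big|\le2\delta .$$

The $h_Q$ are distinct. So for small $\alpha$, chosen independently of $x$, at most one box can do this for each $\nu$. By the choice of $\delta$ it does so for at most $d$ indices $i$. The $g^-_{\nu,i}$ thus total at most $2^dd=r/2$. The argument on $A^-$ is symmetric. The average $F$ of the $2^dr$ functions $g^+_{\nu,i}-g^-_{\nu,i}$ therefore satisfies (2.5) with $\rho=2^{-d-1}$. This proves (5.1).

We apply (5.1) $k$ times to the successive remainders. Each change of $H$ can be made so small that its effect on the earlier terms is negligible. We obtain a $G$ with $2^drk$ terms whose error exceeds the bound in (b) by as little as we wish.

Finally, for small $\varepsilon>0$ the $d+1$ functions

$$v_j=x_j+\varepsilon\psi_j(x_j),\quad 1\le j\le d,\qquad v_0=x_1+\dots+x_d$$

are increasing functions of linear forms. They satisfy $H=(v_1+\dots+v_d-v_0)/\varepsilon$, and $v_j\to x_j$ as $\varepsilon\to0$ for $1\le j\le d$. Thus $G(x,H(x))$ is a limit of sums of $2^drk$ ridge functions of $(v_0,\dots,v_d)$. We approximate each $v_j$ by one unit and each ridge function by two. With the unit for the constant, the second layer has $4^{d+1}dk+1$ units. $\square$

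## 6. One hidden layer on sets without interior

Proposition 2 also determines which compact sets can be deformed so that finitely many directions represent every continuous function.

**Theorem 9.** *Let $K\subset\mathbb R^n$ be compact, $n\ge2$. If $K$ has empty interior, then there are homeomorphisms $h$ of $\mathbb R^n$, uniformly as close to the identity as we wish, such that every $f\in C(K)$ has the form*

$$f(x)=\sum_{i=1}^{m(n)}g_i(c^i\cdot h(x)),\qquad g_i\in C(\mathbb R).$$

*If $K$ has an interior point, then no homeomorphism and no finite set of directions have this property.*

**Proof.** Suppose that $K$ has empty interior, and let $\Omega$ be an open ball containing it. The homeomorphisms which are the identity outside $\Omega$ form a complete space under the metric $\|h_1-h_2\|+\|h_1^{-1}-h_2^{-1}\|$. We use the cubes (3.2), with $\Lambda$ large enough to label all those meeting $K$. For each $R,\tau,\vartheta$, consider the set of $h$ for which some $M$ satisfies

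$$Mh(K\cap Q_{\tau,\ell})-\vartheta(\ell)\subset U\qquad\text{for all }\ell\in\Lambda^n.$$

This set is open. As in Theorem 4, it suffices to prove that it is dense.

Write $\kappa(v)=(\kappa_1(v_1),\dots,\kappa_n(v_n))$. The hyperplanes forming $\kappa(Y)$ divide $\mathbb R^n$ into convex polytopes $P$ of bounded diameter. For each $\ell$, the sets $(\kappa^{-1}(P)+\vartheta(\ell))/M$ form a tiling by tiles of diameter $O(1/M)$.

Given $h$, the sets $K_\ell=h(K\cap Q_{\tau,\ell})$ are disjoint, compact and nowhere dense. From the $\ell$th tiling keep the tiles which meet $K_\ell$. For large $M$ the tiles kept lie in $\Omega$, and those kept for different $\ell$ are disjoint.

The part of $K_\ell$ in such a tile corresponds to a compact subset of $P$ which misses an interior point of $P$. A homeomorphism of $P$, radial from that point and fixing $\partial P$, pushes this subset into the open neighbourhood $\kappa(U)$ of $\partial P$. Together these maps give a homeomorphism $h'$ which moves points by $O(1/M)$. Then $h'\circ h$ belongs to our set, and it tends to $h$ as $M\to\infty$.

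Conversely, suppose that $h(K)$ has an interior point $u$, and let $m$ directions be given. Choose a small nonzero vector $v^i$ orthogonal to the $i$th direction, with rapidly decreasing lengths. The points $u+\sum_{i\in I}v^i$, $I\subset\{1,\dots,m\}$, are then distinct and lie in $h(K)$. The sum of the values at these points, with signs $(-1)^{\#I}$, vanishes for every sum of ridge functions with the given directions. It does not vanish for every continuous function. $\square$

**Remark.** Take $K=[0,1]^d\times\{0\}\subset\mathbb R^{d+1}$. We obtain $h_1,\dots,h_{d+1}\in C[0,1]^d$ such that every $f\in C[0,1]^d$ can be written as

$$f(x)=\sum_{i=1}^{m(d+1)}g_i\big(c^i_1h_1(x)+\dots+c^i_{d+1}h_{d+1}(x)\big).$$

For $d\ge2$ this is impossible with $d$ functions $h_j$, whatever the number of terms. Such functions would define an injective map into $\mathbb R^d$, whose image has an interior point by invariance of domain. Taking $K$ to be a sphere instead, we obtain closed topological hypersurfaces in $\mathbb R^n$ on which a single hidden layer of $m(n)$ units, with $\sigma$ as in (3.1), approximates every continuous function.
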